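\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bX}{\bm{X}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Optimal $\ell^{0}$-Graph: Connectivity, Giant Component and False Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell^0$-graph \cite{Yang15} clusters data in a union of subspaces by joining each point to the support of its $\ell^0$-penalized self-representation. Perfect clustering requires this graph to be connected on each subspace. We ask whether it is connected when the data are random and the objective is solved to global optimality. Take $n$ uniform unit vectors on each of $K$ distinct subspaces of fixed dimension $d\ge2$, and let $\lambda$ be the weight of the penalty. We prove that the components of the graph are the true clusters with probability $\exp(-K\kappa_d n^d\sqrt\lambda)+o(1)$, for an explicit constant $\kappa_d>0$ and every sequence $\lambda=\lambda_n$. For all $\lambda\ge n^{-2(d-1)}$ the graph has linearly many components. Nevertheless, a giant component appears as $\lambda$ drops below the scale $n^{-2/(d-1)}$. We also find how small $\lambda$ must be for distinctness of the subspaces alone to exclude edges between them. For $d\ge3$ the threshold is $n^{-2+o(1)}$ if $d$ is even and $n^{-2(d+1)/(d+3)+o(1)}$ if $d$ is odd.
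\end{abstract}

\section{Introduction}
Subspace clustering seeks to divide a data set according to the low-dimensional subspaces on which its points lie. Sparse Subspace Clustering (SSC) \cite{EV13} writes each point as a combination of the others with least $\ell^1$-norm, joins it to the points it uses, and runs spectral clustering on the resulting graph. We call such a graph \emph{perfect} if its connected components are the true clusters. A perfect graph has no \emph{false edge}, i.e.\ no edge between different subspaces, and it is connected on each subspace.

Yang et al.\ \cite{Yang15,Yang18} replace the $\ell^1$-norm by the $\ell^0$-norm. They show that the sparsest exact representation of random data almost surely has no false edge, assuming only that the subspaces are distinct. The graph used by their algorithm, the $\ell^0$-graph, is defined through a penalized problem that allows inexact representation. They identify connectivity as the remaining obstacle, and propose a regularizer which they evaluate by experiments. Whether the graph defined by the penalized objective is in fact connected is not examined.

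Earlier theory does not answer this question. Nasihatkon and Hartley \cite{NH11} prove connectivity for exact SSC in dimension at most three, and construct a disconnected configuration in dimension four. Wang, Wang and Singh \cite{WWS16} bypass connectivity by merging components afterwards, and they also discuss exact $\ell^0$-minimization. The closest work on the penalized $\ell^0$ problem is by Yang and Li \cite{YL22}. They allow noise and give sufficient conditions for its optimum to have no false edge. For random data their conditions require large subspace dimension and bounded affinity, and they do not treat connectivity.

In this paper we describe the globally optimal $\ell^0$-graph on random data of fixed dimension. There are three contributions.
\begin{itemize}
\item[] \textbf{Connectivity} We find the limiting probability that the graph is perfect, for every sequence of penalty weights. It tends to one exactly when $\lambda=o(n^{-2d})$, a range in which the penalized and exact problems have the same solutions with high probability. For $\lambda\ge n^{-2(d-1)}$ there are linearly many components. Disconnection is thus typical, even for noiseless uniform data on a single subspace.
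\item[] \textbf{Giant Component} We show that $n^{-2/(d-1)}$ is the threshold for a component of linear size. Over a wide range of $\lambda$, a giant component coexists with linearly many small ones.
\item[] \textbf{Subspace-Sparse Representation} We determine the exponent of $\lambda$ at which the guarantee of \cite{Yang15} for arbitrary distinct subspaces passes to the penalized problem. It depends on the parity of $d$.
\end{itemize}

Two extreme cases are classical. If every code has one nonzero entry, the graph is a nearest neighbor graph, which has many components and does not percolate \cite{EPY97,HM96}. If every representation is exact and ties are broken at random, it is a random $d$-out graph, which is connected with high probability \cite{FF82}. Between these cases a point selects the flat that passes closest to it. The points spanning that flat need not be near it, and different points make dependent choices. Our analysis draws on Poisson approximation for nearly degenerate simplices \cite{SB78,GJ03}, on the idea of deletion tolerance \cite{HS13}, and on the use of local sparsity to find large connected subgraphs \cite{Kri18}.

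The next subsection fixes the model. Sections~\ref{sec:conn}--\ref{sec:false} state and discuss the results, and the supplementary material contains the complete proofs. Bold letters denote vectors and matrices, $[n]=\{1,\dots,n\}$, and w.h.p.\ means with probability tending to one as $n\to\infty$.

\subsection{$\ell^0$-Graph and the Semi-Random Model}
Fix $K\ge1$ distinct subspaces $\cS_1,\dots,\cS_K\subseteq\R^D$ of dimension $d\ge2$. As in the semi-random model of \cite{SC12}, draw $n$ independent uniform points from the unit sphere of each, and collect them as the columns $\bx_i$ of $\bX$. The objective of $\ell^0$-graph is
\begin{equation}\label{eq:obj}
\min_{\balpha}\ \|\bX-\bX\balpha\|_F^2+\lambda\|\balpha\|_0\quad \text{s.t. }{\rm diag}(\balpha)=\mathbf 0,
\end{equation}
where $\lambda=\lambda_n>0$. Points $i$ and $j$ are adjacent if $|\balpha_{ij}|+|\balpha_{ji}|>0$. The $i$-th column of $\balpha$ is the code of $\bx_i$. It is \emph{subspace-sparse} if it uses only points from the subspace of $\bx_i$.

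Let $r_i(A)$ be the distance from $\bx_i$ to the span of $\{\bx_j\}_{j\in A}$. Problem (\ref{eq:obj}) separates over columns, and the optimal supports for $\bx_i$ are the sets $A\not\ni i$ that minimize the cost
\[
L_i(A)=r_i(A)^2+\lambda|A|.
\]
An optimal support is linearly independent, so it determines its code. Any $d$ other points of the same subspace almost surely represent $\bx_i$ exactly. Hence an optimal support has $|A|\le d$ and $r_i(A)^2\le(d-|A|)\lambda$.

The \emph{optimal $\ell^0$-graph} $G$ is the graph of a uniformly random optimal solution to (\ref{eq:obj}). Ties matter only for very small $\lambda$: if $\lambda n^{2(d-1)}\to\infty$, our conclusions hold for all optimal solutions simultaneously. Table~\ref{tab} summarizes the component structure.

\begin{table}[h]
\centering\small
\caption{Components of the optimal $\ell^0$-graph for $\lambda=n^{-2\beta}$ as $n\to\infty$.}\label{tab}
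\begin{tabular}{|c|c|c|}\hline
Range of $\beta$ & Number of components & Largest component\\\hline
$0<\beta<1/(d-1)$ & $\Theta(n)$ & $o(n)$\\\hline
$1/(d-1)<\beta\le d-1$ & $\Theta(n)$ & $\Theta(n)$\\\hline
$d-1<\beta<d$ & $\Omega(n^{d-\beta})$ & $\Theta(n)$\\\hline
$\beta=d$ & $K+{\rm Poisson}(K\kappa_d)$ & $\Theta(n)$\\\hline
$\beta>d$ & $K$ & $n$\\\hline
\end{tabular}
\end{table}

\section{Connectivity of the Optimal $\ell^0$-Graph}\label{sec:conn}
Take $d-1$ independent uniform unit vectors in $\R^d$. Let $\zeta_1,\dots,\zeta_{d-1}$ be the coordinates, in this basis, of a uniform unit vector of their span. Define
\[
\kappa_d=\frac{2e^{-d^2}\,\Gamma(d/2)}{d!\,\sqrt\pi\,\Gamma((d-1)/2)}\ \E\min\{1,|\zeta_1|,\dots,|\zeta_{d-1}|\}.
\]
For example, $\kappa_2=e^{-4}/\pi$.

\begin{theorem}[Connectivity]\label{thm:conn}
Let $N$ be the number of components of $G$, and let $\theta_n=n^d\sqrt\lambda$.
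\begin{itemize}
\item[(a)] If $\theta_n\ge a_0n$ for a constant $a_0>0$, then w.h.p.\ $N\ge cn$, where $c=c(d,a_0)>0$.
\item[(b)] If $\theta_n\to\infty$ and $\theta_n=o(n)$, then w.h.p.\ $N\ge(K\kappa_d-o(1))\theta_n$.
\item[(c)] If $\theta_n\to\theta\in[0,\infty)$, then w.h.p.\ $G$ has no false edge, and $N-K$ converges in distribution to a Poisson variable of mean $K\kappa_d\theta$.
\end{itemize}
Consequently, for every sequence $\lambda>0$,
\begin{equation}\label{eq:perfect}
\p(G\text{ is perfect})=\exp\big(-K\kappa_d\,n^d\sqrt\lambda\big)+o(1).
\end{equation}
\end{theorem}

The obstruction is a set of $t+1$ points lying unusually close to a $t$-dimensional subspace. Each of them is best represented by the other $t$. They form a component if no outside point uses any of them, and most of the proof is devoted to this last requirement.

Theorem~\ref{thm:conn} bears directly on the spectral step of \cite{Yang15}, which takes $K$ eigenvectors of the normalized Laplacian with smallest eigenvalues. The multiplicity of the eigenvalue zero is $N$. When $\theta_n\to\infty$, one admissible choice of eigenvectors is supported on the $K$ smallest components. It sends all but $o(n)$ points to the origin, and so has accuracy at most $1/K+o(1)$. The theorem does not rule out a repair by post-processing, as in \cite{WWS16}.

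\section{Giant Component of the Optimal $\ell^0$-Graph}\label{sec:giant}
We next ask whether $G$ links a positive fraction of each cluster.

\begin{theorem}[Giant Component]\label{thm:giant}
There is $\delta=\delta(d)>0$ with the following properties.
\begin{itemize}
\item[(a)] If $\lambda n^{2/(d-1)}\to0$, then w.h.p.\ each subspace contains at least $\delta n$ points that induce a connected subgraph of $G$.
\item[(b)] If $\lambda n^{2/(d-1)}\to\infty$, then w.h.p.\ every component of $G$ has $o(n)$ vertices.
\end{itemize}
\end{theorem}

The threshold is the scale at which a typical code acquires its second nonzero entry. Two entries per code do not by themselves force a large component, since the graph could consist of disjoint triangles. We show that mutual choices are not frequent enough for this to happen.

\section{Subspace-Sparse Representation under a Positive Penalty}\label{sec:false}
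Let $\beta_d=1$ for even $d$, and $\beta_d=(d+1)/(d+3)$ for odd $d$.

\begin{theorem}[False Edges]\label{thm:false}
Let $\Phi$ be the number of points having an optimal code that is not subspace-sparse.
\begin{itemize}
\item[(a)] For every sequence $\lambda$, w.h.p.\ $\Phi=o(n)$.
\item[(b)] If $\lambda\le n^{-2\beta}$ for a fixed $\beta>\beta_d$, or if $d=2$ and $\lambda=o(n^{-2})$, then w.h.p.\ $\Phi=0$.
\item[(c)] Let $d\ge3$, $\dim(\cS_1\cap\cS_2)=d-1$, and $\lambda=n^{-2\beta}$ for a fixed $0<\beta<\beta_d$. Then w.h.p.\ the graph of every optimal solution has a false edge.
\end{itemize}
\end{theorem}

Part (b) needs no condition on the angles between the subspaces, and part (c) shows that its exponent is best possible in this generality. For $\beta_d<\beta<d$ the optimal $\ell^0$-graph has no false edge and still fails to be perfect.

\section{Conclusion}
On random data of fixed dimension, the optimal $\ell^0$-graph gains a giant component and loses its false edges long before it becomes connected on each subspace. It is perfect with high probability only when the penalty is too small to change any code. This supports the concern about connectivity that motivates the regularized model of \cite{Yang15}. Our results are asymptotic and concern global optima on noiseless data. They make no claim about the sub-optimal solutions returned by the proximal method.

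\appendix
\section*{Supplementary Material}
Theorem~\ref{thm:false} is proved first, because it reduces the other two theorems to one subspace. We assume $\lambda\le1/2$ throughout. For larger $\lambda$, a nonempty optimal support is a singleton that is also optimal for $\lambda=1/2$, and the relevant conclusions pass to subgraphs. The letters $c,C$ denote positive constants independent of $n$ and $\lambda$, and $n$ is large. Put
\[
\eps_t=n^{-t/(d-t)}\ \ (0\le t<d),\qquad M_n=\log^{2d+1}n,\qquad \sigma_n=n^{-1/(10d)}.
\]

We use two standard results.

\emph{Chen--Stein bound} \cite[Theorem 1]{AGG89}. Let $\chi_a$ be indicators, each independent of the family of those outside a neighborhood $B_a\ni a$. The total variation distance between $\sum_a\chi_a$ and a Poisson variable of the same mean is at most
\[
2\sum_a\sum_{b\in B_a}\E\chi_a\E\chi_b+2\sum_a\sum_{b\in B_a\setminus a}\E\chi_a\chi_b .
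\]

\emph{Efron--Stein inequality} \cite{ES81}. If $Z$ is a function of independent variables and $Z^{(v)}$ is obtained by resampling the $v$-th, then ${\rm Var}\,Z\le\frac12\sum_v\E(Z-Z^{(v)})^2$.

\section{Preliminary Estimates}
\subsection{Distances to Flats}
For $1\le t<d$, let $p_t(\rho)$ be the probability that a uniform unit vector of $\R^d$ is within distance $\rho$ of a fixed $t$-dimensional subspace. Then $c\rho^{d-t}\le p_t(\rho)\le C\rho^{d-t}$ for $0\le\rho\le1$.

\begin{lemma}\label{lem:tube}
Let $\bx$ be uniform on the unit sphere of a $d$-dimensional $\cS\subseteq\R^D$, and let $V\subseteq\R^D$ have dimension at most $t$, where $1\le t\le d$.
\begin{itemize}
\item[(a)] $\p(\dist(\bx,V)\le\rho)\le C\rho^{d-t}$.
\item[(b)] If $V'\subseteq V$ and $\dim V'<t$, then $\p(\dist(\bx,V)\le\rho,\ \dist(\bx,V')\le\sigma)\le C\rho^{d-t}\sigma$.
\item[(c)] If $V$ contains a unit vector at distance $h>0$ from $\cS$, then $\p(\dist(\bx,V)\le\rho)\le C\rho^{d-t}\min\{1,\rho/h\}$.
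\end{itemize}
\end{lemma}
\begin{proof}
For orthonormal $\bu_1,\dots,\bu_k\in\cS$, the event that $|\langle\bx,\bu_j\rangle|\le a_j$ for all $j$ has probability at most $C\prod_ja_j$, since the cone over it in the unit ball lies in a box. For (a), take $d-t$ such vectors in $\cS\cap V^\perp$. For (b), add one more from $\cS\cap V'^\perp$. For (c), enlarge $V$ to dimension $t$. In suitable orthonormal coordinates $\xi_j$ on $\cS$,
\begin{equation}\label{eq:angles}
\dist(\bx,V)^2=\sum_{j\le t}\xi_j^2\sin^2\phi_j+\sum_{j>t}\xi_j^2,
\end{equation}
where the $\phi_j$ are the principal angles. The largest $\sin\phi_j$ is at least $h$.
\end{proof}

If $\by$ is uniform on the sphere of one of our subspaces and $h$ is its distance from another, then $\p(h\le u)\le Cu$. Hence, for $\rho\le1$,
\begin{equation}\label{eq:h}
\E\min\{1,\rho/h\}\le C\rho\log(e/\rho),\qquad \E\min\{1,\rho/h\}^2\le C\rho .
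\end{equation}

A \emph{pair} $(i,A)$, with $i\notin A$, has \emph{head} $i$, \emph{size} $|A|$ and \emph{block} $Q=A\cup\{i\}$. For $0<\sigma\le1$ it is \emph{$\sigma$-stable} if $r_i(A\setminus b)\ge\sigma$ for all $b\in A$. Project $\bx_i$ and $\bx_b$ orthogonally to the span of $A\setminus b$, and compute the area of their parallelogram in two ways. This gives $r_i(A)\,r_b(A\setminus b)=r_i(A\setminus b)\,r_b(Q\setminus b)$. Therefore
\begin{equation}\label{eq:swap}
(i,A)\text{ is $\sigma$-stable and }r_i(A)\le\rho\quad\Longrightarrow\quad r_v(Q\setminus v)\le\rho/\sigma\ \text{ for every }v\in Q.
\end{equation}

\subsection{Scores on a Single Subspace}
Consider $n$ uniform unit vectors in $\R^d$. Give each pair of size at most $d$ an independent uniform label $U_{i,A}\in[0,1]$, and put $\omega_i=(\bx_i,(U_{i,A})_A)$. Point $i$ orders the sets $A$ by cost and breaks ties by label. Its first set $A_i$ is a uniformly random optimal support.

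If $0<|A_i|<d$, then $A_i$ is almost surely the only optimal support. Indeed, a tie with another set is a quadratic equation in $\bx_i$ that does not hold on the whole sphere.

To compare sets of different sizes, let $\nu(B)=\E\#\{A:L_i(A)\in B\}$ and define the \emph{score}
\[
w_i(A)=\nu\big([0,L_i(A))\big)+U_{i,A}\,\nu\big(\{L_i(A)\}\big).
\]
The score is nondecreasing in the order used by $i$. By the probability integral transform,
\begin{equation}\label{eq:score}
\E\#\{A:w_i(A)\le w\}=w\qquad(0\le w\le n).
\end{equation}
Rotation invariance gives the same identity conditionally on $\bx_i$.

Given $1\le M\le M_n$, call $(i,A)$ a \emph{candidate} if $w_i(A)\le M$. The empty set is never a candidate, since its score is at least $(n-1)p_1(1/2)$. For size $1\le t<d$ the score is a nondecreasing function of $r_i(A)$, so (\ref{eq:score}) shows that a candidate has $r_i(A)^{d-t}\le CMn^{-t}$. For size $d$ the cost is $d\lambda$, and a candidate has $U_{i,A}\le CMn^{-d}$.

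Call a list of pairs \emph{peelable} if each block has a vertex outside all earlier blocks. We write stable for $\sigma$-stable when $\sigma$ is understood.

\begin{lemma}\label{lem:peel}
Let $\Lambda=CM\sigma^{-d}$, and let $(i,A)$ have size $t$.
\begin{itemize}
\item[(a)] Given all $\omega_j$ with $j\ne i$, the pair is a candidate with probability at most $CMn^{-t}$.
\item[(b)] Given $\bx_i$, it is an unstable candidate with probability at most $CM\sigma n^{-t}$.
\item[(c)] Let $v$ be in its block. Given everything except $\bx_v$ and $U_{i,A}$, it is a stable candidate with probability at most $\Lambda n^{-t}$.
\item[(d)] For a peelable list with sizes $t_1,t_2,\dots$, the probability that all pairs are candidates and all after the first are stable is at most $\prod_s\Lambda n^{-t_s}$.
\end{itemize}
\end{lemma}
\begin{proof}
For $t<d$, parts (a)--(c) follow from Lemma~\ref{lem:tube}(a,b) and (\ref{eq:swap}). For $t=d$ use the independent label, and note that instability has probability at most $C\sigma$. For (d), remove the pairs in reverse order using (c), and finish with (a).
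\end{proof}

\begin{lemma}\label{lem:poisson}
Let $I,Y\subseteq[n]$ be disjoint, with $|I|\le d+1$. Condition on points $(\bx_i)_{i\in I}$ such that $r_i(\{j\})\ge\sigma_n$ for distinct $i,j\in I$. For $0\le m_i\le M_n$, let $\mu$ be the expected number of pairs with $i\in I$, $A\subseteq Y$ and $w_i(A)\le m_i$. The probability that there is no such pair is $e^{-\mu}+o(1)$, uniformly in these choices. If $|Y|=n-O(1)$, then $\mu=\sum_im_i+o(1)$.
\end{lemma}
\begin{proof}
Take $M=M_n$ and $\sigma=\sigma_n$, so that $\Lambda=n^{1/10+o(1)}$. Discarding unstable pairs changes the mean and the probability by $O(M_n\sigma_n)=o(1)$. Let $\chi_A$ indicate that $A$ occurs in one of the remaining pairs.

We first show that $o(1)$ sets, in expectation, occur with two heads $i,j$. For size $d$ this follows from independence of the labels. For size $t<d$, both points must be within distance $\rho=(CM_nn^{-t})^{1/(d-t)}\le CM_n\eps_1$ of the span $V$ of $A$. By invariance we may fix $V$ and rotate the two points at random. Then $\bx_j=\bx_i\cos\phi+\bu\sin\phi$, where $\sin\phi\ge\sigma_n$ and $\bu$ is a uniform unit vector orthogonal to $\bx_i$. A unit normal $\bn$ of $V$ must satisfy $|\langle\bx_i,\bn\rangle|\le\rho$ and $|\langle\bu,\bn\rangle|\le2\rho/\sigma_n$. The probability is thus at most $Cp_t(\rho)\rho/\sigma_n$, and its sum over $A$ is $O(M_n^2\eps_1/\sigma_n)=o(1)$.

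Hence $\sum_A\E\chi_A=\mu+o(1)$. Each $\chi_A$ is independent of the family indexed by sets disjoint from $A$. There are $O(n^{t+t'-1})$ intersecting sets $A,A'$ of sizes $t,t'$. If they are distinct, one has an element outside the other, and Lemma~\ref{lem:peel}(c) gives $\E\chi_A\chi_{A'}\le C\Lambda^2n^{-t-t'}$. The Chen--Stein error is $O(\Lambda^2/n)$. The last assertion follows from (\ref{eq:score}) and symmetry.
\end{proof}

In particular $\p(w_i(A_i)>w)\to e^{-w}$, and by monotonicity the convergence is uniform in $w\ge0$. A set of size greater than $t$ costs more than any $t$-set with residual below $\sqrt\lambda$. Therefore
\begin{equation}\label{eq:level}
\p(|A_i|>t)\le\exp\Big(-\tbinom{n-1}{t}p_t(\sqrt\lambda)\Big)+o(1)\qquad(1\le t<d).
\end{equation}

Let $\cG$ be the event that every $i$ has at least $\log n$ pairwise disjoint sets of score at most $M_n$. Then
\[
\p(\cG^c)=O(n^{-10}).
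\]
To see this, split $[n]\setminus i$ into $\lceil\log^2n\rceil$ nearly equal groups. Each contains at least $c\log n$ such sets in expectation, so by Lemma~\ref{lem:poisson} it contains one with probability $1-o(1)$. The groups are independent given $\bx_i$. A binomial tail bound and a union bound over $i$ give the claim.

\begin{lemma}\label{lem:conc}
Mark each chosen pair $(i,A_i)$ according to whether it is a stable candidate, for any given $M$ and $\sigma$. Let $Z$ be a function of the marked pairs that changes by $O(1)$ when one of them is changed. Then w.h.p.\ $Z=\E Z+o(n)$.
\end{lemma}
\begin{proof}
Let $g_v=\#\{j:v\in A_j\}$. By symmetry $\E g_v\le d$. Consider ordered $(j,l)$ with $v\in A_j\cap A_l$. At most $(d+1)g_v$ of them have $l\in A_j\cup\{j\}$. On $\cG$, the expected number of the others is $O(M_n^2)$, by applying Lemma~\ref{lem:peel}(a) to $l$ and then to $j$. So $\E g_v^2=O(M_n^2)$. Resampling $\omega_v$ affects only the pair with head $v$ and those that use $v$ before or after the resampling. Efron--Stein gives ${\rm Var}\,Z=O(nM_n^2)$.
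\end{proof}

\section{Proof of Theorem~\ref{thm:false}}
\subsection{Parts (a) and (b)}
Define $A_i$ and $\cG$ within each subspace, and work on the event that $\cG$ holds for all of them. Let $A$ be an optimal support for $i$ in the full data that contains a point of another subspace. If $|A|=d$, then $r_i(A)=0$, which has probability zero by Lemma~\ref{lem:tube}(c). If $|A|=t<d$, then $L_i(A)\le L_i(A_i)$ implies $\binom{n-1}{t}p_t(r_i(A))\le w_i(A_i)\le M_n$. Thus
\[
r_i(A)\le\rho_t:=\min\{\sqrt{d\lambda},\,CM_n\eps_t\}.
\]
By Lemma~\ref{lem:tube}(c) and (\ref{eq:h}), the expected number of such pairs is at most
\[
C\sum_{t=1}^{d-1}n^{t+1}\rho_t^{\,d-t+1}\log(e/\rho_t).
\]
Term $t$ is at most $n^{1-t/(d-t)+o(1)}$. This proves (a), and shows that the terms with $t>d/2$ tend to zero. If $\lambda\le n^{-2\beta}$, term $t$ is also at most $n^{t+1-\beta(d-t+1)+o(1)}$. Since
\[
\beta_d=\max_{1\le t\le d/2}\frac{t+1}{d-t+1},
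\]
the first case of (b) follows. For $t=1$ the logarithm can be dropped, because the point used must be within $\rho_1$ of the subspace of $\bx_i$. This gives the bound $Cn^2\lambda$ when $d=2$. \qed

\paragraph{Reduction to one subspace.}
Break ties in the full data by labels as well. By part (a), w.h.p.\ all but $o(n)$ of the supports defining $G$ are the single-subspace supports $A_i$. If $\lambda=o(n^{-2(d-1)})$, then by part (b) all of them are. If $\lambda n^{2(d-1)}\to\infty$, then by (\ref{eq:level}) all but $o(n)$ points have a unique optimal support. The proofs of Theorems~\ref{thm:conn}(a) and~\ref{thm:giant} tolerate arbitrary changes of $o(n)$ supports, so in this last case they apply to all optimal solutions.

\subsection{Part (c)}
Let $t$ be the least positive integer with $\beta<(t+1)/(d-t+1)$. Then $t\le d/2$. If $t\ge2$, then $\beta\ge t/(d-t+2)>(t-1)/(d-t+1)$. In all cases, therefore, $\sqrt\lambda=o(\eps_u)$ for $0\le u<t$. Put
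\[
\rho=(\log n)^{-1/(2d)}\min\{\eps_t,\sqrt\lambda\},
\]
and let $(\sigma,\psi)=(\sigma_n,\log n)$ if $t\ge2$ and $(\sigma,\psi)=(1,1)$ if $t=1$. Using $n^{t+1}\eps_t^{d-t+1}=n\eps_t\ge1$, $n\eps_1\ge\sqrt n$ and $\beta<1$, we obtain
\begin{equation}\label{eq:diverge}
n^{t+1}\rho^{d-t+1}\psi\to\infty,\qquad n\rho\psi^2\to\infty.
\end{equation}
Consider pairs $(i,B\cup\{j\})$ of size $t$, with $i$ and $B$ from $\cS_1$ and $j$ from $\cS_2$. Let $T$ count those that are $\sigma$-stable and have residual at most $\rho$. Let $q$ be the probability that a given pair is counted, and write $h=\dist(\bx_j,\cS_1)$.

\emph{First moment.} We claim that $q\ge c\rho^{d-t+1}\psi$. Since $\dim(\cS_1\cap\cS_2)=d-1$, the density of $h$ is bounded below near zero. For $t=1$, the event $h\le\rho/4$ gives $q\ge c\rho^d$.

For $t\ge2$, fix $\bx_j$ with $\rho\le h\le\rho\sigma^{-1/2}$. With probability at least $c$ we have $r_j(B)\ge1/2$. The span of $B\cup\{j\}$ then has only one nonzero principal angle with $\cS_1$, and its sine is at most $2h$. Any $d-t+1<d$ coordinates of $\bx_i$ have a density bounded below near zero. So (\ref{eq:angles}) shows that the residual is at most $\rho$ with probability at least $c\rho^{d-t}(\rho/h)$. Instability removes at most $C\rho^{d-t}\sigma$, which is of smaller order. Integrating over $h$ proves the claim, and $\E T\to\infty$ by (\ref{eq:diverge}).

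\emph{Second moment.} Pairs with disjoint blocks are independent. By Lemma~\ref{lem:tube}(c) and (\ref{eq:h}), two pairs sharing only their point of $\cS_2$ contribute to $\E T^2$ a total of at most
\[
Cn^{2t+1}\rho^{2(d-t)+1}\le C(\E T)^2/(n\rho\psi^2).
\]
Now condition on a counted pair, and consider the counted pairs that share a point of $\cS_1$ with it. There are $O(1)$ with the same block. For the others, expose a new point last and use (\ref{eq:swap}) and Lemma~\ref{lem:tube}(a). Their expected numbers are:
\begin{itemize}
\item $O(n(\rho/\sigma)^{d-t})=O(1)$, if only the point of $\cS_2$ is new;
\item $O(n^{t-1}(\rho/\sigma)^{d-t})=O(\sigma^{-d}/n)$, if only points of $\cS_1$ are new;
\item $O(n^{t}(\rho/\sigma)^{d-t+1})=O(\sigma^{-d}\E T/n)$, if there are new points of both kinds. Here we also use that the point of $\cS_2$ must be within $\rho/\sigma$ of $\cS_1$.
\end{itemize}
Thus ${\rm Var}\,T=o((\E T)^2)$, and w.h.p.\ $T\ge\E T/2$.

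\emph{Competing supports.} Suppose that a set $A'$ from $\cS_1$ costs no more for $i$ than a counted set $B\cup\{j\}$. Since $\rho^2<\lambda$, it has size $u\le t$, and
\[
r_i(A')^2\le\rho^2+(t-u)\lambda=o(\eps_u^2).
\]
This is impossible for $u=0$. For $u\ge1$ it is an event of probability $o(n^{-u})$, independent of $\bx_i$. Summed over $A'$ disjoint from $B$, the probability that it occurs and the pair is counted is $o(q)$.

There are $O(n^{u-1})$ sets $A'$ of size $u$ meeting $B$. For these, expose $\bx_j$ last. By (\ref{eq:swap}) it must lie within $\rho/\sigma$ of a span that contains $\bx_i$. Lemma~\ref{lem:tube}(c) bounds this probability by a function of $\dist(\bx_i,\cS_2)$, whose mean is at most $C(\rho/\sigma)^{d-t+1}\log n\le C\sigma^{-d}q$. Here $t\ge2$ because $B$ is nonempty. These sets contribute $O(\sigma^{-d}q/n)=o(q)$.

By Markov's inequality, w.h.p.\ some counted pair is strictly cheaper than every support from $\cS_1$. No optimal code of its head is subspace-sparse. \qed

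\section{Proof of Theorem~\ref{thm:conn}}
Changing a support changes $N$ by at most $d$, and the single-subspace graphs are independent. By the reduction above we may take $K=1$. Formula (\ref{eq:perfect}) follows from (a)--(c) by passing to subsequences.

\subsection{Points That No Code Uses}
For $j\in Y\subseteq[n]$, let $A_j^Y$ be the first subset of $Y\setminus j$ in the order of $j$. For $v\in Y$, let $\cV(v,Y)$ be the event that $v\notin A_j^Y$ for all $j\in Y$.

\begin{lemma}\label{lem:vacant}
For every $C_0$ there is $c_0>0$ such that $\p(\cV(v,[n]))\ge c_0$ whenever $\sqrt\lambda\le C_0\eps_1$ and $n$ is large.
\end{lemma}
\begin{proof}
We show that deleting a bounded number of points usually leaves $v$ unused, and then bound the effect of this deletion on probabilities. Take $M=M_n$ and $\sigma=\sigma_n$. W.h.p.\ $\cG$ holds together with the following properties.
\begin{itemize}
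\item[(i)] Every candidate whose block contains $v$ is stable.
\item[(ii)] Two distinct candidate blocks, at least one of which contains $v$, share at most one vertex.
\item[(iii)] There are no distinct $v,j,l$ and candidate blocks $Q_1\ni v,j$, $Q_2\ni j,l$, $Q_3\ni l,v$ with $v\notin Q_2$ and $Q_3\not\subseteq Q_1\cup Q_2$.
\end{itemize}
Property (i) fails with probability $O(M_n\sigma_n)$. Two blocks violating (ii) can be ordered so that the second contains $v$ and has a vertex outside the first. There are $O(n^{t_1+t_2-1})$ choices with sizes $t_1,t_2$. Three blocks violating (iii) are peelable in the order $Q_2,Q_1,Q_3$, and there are $O(n^{t_1+t_2+t_3-1})$ choices. By Lemma~\ref{lem:peel}(d), the probability that (i) holds and (ii) or (iii) fails is $O(\Lambda^3/n)=o(1)$.

Let $\cN$ consist of the chosen pairs $(j,A_j)$ with $v\in A_j$ and all candidates $(j,\{v\})$. A candidate $(j,\{v\})$ costs at most $d\lambda$, since otherwise its score would be at least $\binom{n-1}{d}$. Its probability, given everything but $\omega_j$, is therefore at most $p_1(\sqrt{d\lambda})=O(1/n)$. So $\E|\cN|=O(1)$, and $|\cN|\le k_0$ with probability at least $0.9$ for some constant $k_0$.

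By symmetry, the expected number of $j$ with $v\in A_j$ and $w_j(A_j)>M_0$ is at most $de^{-M_0}+o(1)$. Fix a constant $M_0$ that makes this less than $0.1$. Call a pair $(j,A)$ with $v\in A$ \emph{light} if its score is at most $M_0$ or it is a candidate of size one. Given everything but $\omega_j$, point $j$ is the head of a light pair with probability at most $C_1/n$, for a constant $C_1$.

With probability at least $1/2$, then, $\cG$ and (i)--(iii) hold, $|\cN|\le k_0$, and all pairs in $\cN$ are light. On this event select one pair of $\cN$ for each distinct block. Let $J$ be the set of their heads, and let $Y=[n]\setminus J$. By (ii), each $j\in J$ is the head of a light pair $(j,A)$ with $A\subseteq Y$.

We claim that $\cV(v,Y)$ holds. Otherwise $v\in A_l^Y$ for some $l\in Y$. By $\cG$, the pair $(l,A_l^Y)$ is a candidate. Its block $Q_3$ avoids $J$, so the pair is not in $\cN$. Hence $|Q_3|\ge3$ and $A_l^Y\ne A_l$, and so $A_l$ contains some $j\in J$. Let $Q_2=A_l\cup\{l\}$, and let $Q_1$ be the selected block with head $j$. Since $j\notin Q_3$, property (ii) gives $Q_3\cap Q_1=\{v\}$ and $Q_3\cap Q_2=\{l\}$. This contradicts (iii).

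Now fix $J$ and condition on $(\omega_j)_{j\in Y}$. The events that the points of $J$ are heads of light pairs with $A\subseteq Y$ are independent. Taking $v=1$ and summing over $J$ gives
\[
\frac12\le\sum_{k\le k_0}\binom nk\Big(\frac{C_1}{n}\Big)^k\,\p\big(\cV(v,[n-k])\big).
\]
So $\p(\cV(v,[n-k]))\ge e^{-C_1}/2$ for some $k\le k_0$. If this event holds and $\cV(v,[n])$ fails, some $j$ has $v\in A_j$ and $A_j\cup\{j\}\not\subseteq[n-k]$. By symmetry and $|A_j|\le d$, that has probability $O(1/n)$.
\end{proof}

\subsection{Part (a)}
By Lemma~\ref{lem:conc} it suffices to prove $\E N\ge cn$. Call a set $Q$ \emph{closed} if $A_i=Q\setminus i$ for every $i\in Q$.

\emph{Planting a closed set.} Let $0<\tau\le1$ and $0<a\le\min\{1,a_0\}$ be constants, chosen below. Let $t\ge1$ be least with $\sqrt\lambda\ge a\eps_t$. The hypothesis says that $\sqrt\lambda\ge a_0\eps_{d-1}$, so $t\le d-1$. Put $\rho=\tau a\eps_t/(4d)$, fix a set $Q$ of $t+1$ indices, and let $Y=[n]\setminus Q$.

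Define a law $\tilde\p$ as follows. Draw a uniform $t$-dimensional subspace $V$. Given $V$, draw the points of $Q$ independently and uniformly among unit vectors within distance $\rho$ of $V$. All other variables keep their law and are independent of these.

Let $\cW$ be the event that any $t$ points of $Q$ form a matrix with least singular value at least $\tau$. On $\cW$, the largest principal angle between $V$ and the span of any $t$ of these points has sine at most $\sqrt t\rho/\tau$. The Grassmannian has dimension $t(d-t)$, so on $\cW$ the density of $\tilde\p$ with respect to $\p$ is at most $C(\rho/\tau)^{t(d-t)}/p_t(\rho)^{t+1}$. Hence, for every event $\mathcal E$,
\begin{equation}\label{eq:plant}
\p(\mathcal E)\ge c(a,\tau)\,n^{-t}\,\tilde\p(\mathcal E\cap\cW).
\end{equation}

On $\cW$ we also have $r_i(Q\setminus i)\le2d\rho/\tau=a\eps_t/2<\sqrt\lambda$ for $i\in Q$. Suppose that $A\ne Q\setminus i$ costs no more for $i$ than $Q\setminus i$. Then $u=|A|\le t$. Also $u\ge1$, since $L_i(Q\setminus i)\le1/2+o(1)$. The minimality of $t$ gives $r_i(A)\le\sqrt d\,a\eps_u$.

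The set $B=A\cap Q$ has at most $t-1$ elements, so $r_i(B)\ge\tau$ and $A\ne B$. Modulo the span of $B$, the points of $A\setminus B$ span a uniform subspace of codimension $d-u$. Given the points of $Q$, the set $A$ therefore competes with probability at most $C(a\eps_u/\tau)^{d-u}\le Ca\tau^{-d}n^{-u}$. Summing over $i$ and $A$,
\begin{equation}\label{eq:closed}
\tilde\p(\cW\text{ holds and $Q$ is not closed})\le Ca\tau^{-d}.
\end{equation}

\emph{Large $\lambda$.} If $\sqrt\lambda\ge\eps_1$, then $t=1$, and $\cW$ always holds with $\tau=1$. For small $a$, (\ref{eq:plant}) and (\ref{eq:closed}) give at least $c_1n$ closed two-point sets in expectation. In each of them two supports produce the same edge. Since $N$ is at least $n$ minus the number of edges,
\[
\E N\ge c_1n-dn\,\p(|A_i|>1).
\]
By (\ref{eq:level}), there is a constant $C_0\ge1$ such that this exceeds $c_1n/2$ whenever $\sqrt\lambda\ge C_0\eps_1$.

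\emph{The range $\sqrt\lambda\le C_0\eps_1$.} Work under $\tilde\p$. Condition on $V$, on the points of $Y$, and on the labels of pairs with blocks in $Y$. The events $\cV(i,Y\cup\{i\})$, $i\in Q$, are then independent and equally likely. Each $\bx_i$ is marginally uniform, so by Lemma~\ref{lem:vacant} their common conditional probability has mean at least $c_0$. By Jensen's inequality they all hold with probability at least $c_0^{t+1}\ge c_0^d$. In that case no $j\in Y$ has $|A_j\cap Q|=1$.

W.h.p.\ each $j\in Y$ has a subset of $Y$ with score at most $M_n$. Indeed, this event is implied by $\cG$ and has the same probability under both laws. Lemma~\ref{lem:peel}(a) remains valid under $\tilde\p$ for heads in $Y$. So the probability that some $j\in Y$ has $|A_j\cap Q|\ge2$ is at most
\[
o(1)+C\sum_{u=2}^dn\cdot n^{u-2}M_nn^{-u}=o(1).
\]

As $\rho\to0$, the points of $Q$ converge in law to independent uniform unit vectors of $V$. We can therefore choose $\tau$ so that $\tilde\p(\cW^c)\le c_0^d/4$ for every $t$ and all large $n$. Then choose $a$ so that (\ref{eq:closed}) is at most $c_0^d/4$. With $\tilde\p$-probability at least $c_0^d/2-o(1)$, the event $\cW$ holds and $Q$ is a component. By (\ref{eq:plant}), $\E N\ge c\binom n{t+1}n^{-t}\ge c'n$. \qed

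\subsection{Parts (b) and (c)}
Put $s=\sqrt\lambda=o(n^{-(d-1)})$. The expected number of pairs of size at most $d-2$ with residual at most $\sqrt d\,s$ is $O(n^{d-1}s^2)=o(1)$, so we may assume that there are none. Call a pair \emph{tight} if it has size $d-1$ and residual at most $s$. Call a point \emph{free} if it is the head of no tight pair. Given the data, free points choose independent uniform $d$-sets, and the other points choose tight pairs. The expected number of points that are not free is $O(\theta_n)=o(n)$.

Call a $d$-set $Q$ a \emph{seed} if $(i,Q\setminus i)$ is tight for all $i\in Q$. For $Q=[d]$, write $\bx_d=\sqrt{1-h^2}\sum_{i<d}\zeta_i\bx_i+h\bn$, where $\bn$ is a unit normal to the first $d-1$ points. The variable $h$ is independent of these points and of the $\zeta_i$. Its density at zero is $\Gamma(d/2)/(\sqrt\pi\,\Gamma((d-1)/2))$. The residuals are the reciprocal lengths of the dual basis vectors, which gives $r_d(Q\setminus d)=|h|$ and
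\[
r_i(Q\setminus i)^{-2}=r_i(Q\setminus\{i,d\})^{-2}+\zeta_i^2(1-h^2)/h^2\qquad(i<d).
\]
Substituting $h=su$ and using dominated convergence on $|u|\le1$, we get $\p(Q\text{ is a seed})\sim d!\,e^{d^2}\kappa_ds$. The expected number of seeds is thus $(1+o(1))e^{d^2}\kappa_d\theta_n$.

A given seed and a given tight pair with a different block occur together with probability $O(s^2)$, as we see by exposing last a point of the seed outside that block. The expected number of such occurrences with intersecting blocks is $O(n^{2d-1}s^2)=O(\theta_n^2/n)$. Call a seed \emph{clean} if it meets no other tight block. In case (b), Chebyshev's and Markov's inequalities give $(1+o(1))e^{d^2}\kappa_d\theta_n$ clean seeds w.h.p. In case (c), w.h.p.\ all seeds are clean, and by Chen--Stein their number converges to a Poisson variable of mean $e^{d^2}\kappa_d\theta$.

Clean seeds are disjoint and closed, and only free points can use them from outside. Given the data, any $k$ specified clean seeds, with $k$ fixed, are all components with probability
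\[
\big(1-kd^2/n+O(n^{-2})\big)^{n-o(n)}\to e^{-kd^2}.
\]
The cases $k=1,2$ and Chebyshev's inequality prove (b). In case (c), the number of seeds that are components converges to a Poisson variable of mean $\kappa_d\theta$.

It remains to show that in case (c) all other points lie in one component. The number $m$ of points that are not free is bounded in probability. Since $d\ge2$, the conditional probability that the free points induce a disconnected graph is at most
\[
\sum_{1\le k\le n/2}\binom nk\Big(\frac{k+m}{n}\Big)^{2k}\Big(1-\frac kn\Big)^{2(n-m-k)}\le(2e)^{2m}\sum_{1\le k\le n/2}\binom nk^{-1},
\]
where we used $\binom nk(k/n)^k(1-k/n)^{n-k}\le1$. This tends to zero for bounded $m$.

Next, w.h.p.\ distinct tight blocks are disjoint. Indeed, the expected number of tight pairs that are not $\sigma_n$-stable is $O(\theta_n\sigma_n)$. By (\ref{eq:swap}), the expected number of intersections between distinct blocks of stable tight pairs is $O(\theta_n^2\sigma_n^{-2}/n)$. A tight block that is not a seed therefore contains a free point. So every point that is neither free nor in a seed is adjacent to a free point, and so is every seed that is not a component. \qed

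\section{Proof of Theorem~\ref{thm:giant}}
\subsection{Part (a)}
Work on one subspace, with constants $M$ and $\sigma$ to be chosen. Give a block $Q$ the \emph{weight} $|Q|-1$. A block chosen by several heads is counted once. We show that the chosen blocks have total weight well above $n$, and that small components cannot carry so much weight.

\emph{Step 1: total weight.} Let $|Q|=t+1$ with $2\le t\le d$. Say that $i\in Q$ \emph{favors} $Q$ if $(i,Q\setminus i)$ is a stable candidate and its score is smaller than that of every $(i,A)$ with $A\cap Q=\emptyset$. Put $\pi_i=\exp(-w_i(Q\setminus i))$ if this pair is a stable candidate, and $\pi_i=0$ otherwise.

Since $t\ge2$, stability gives $r_i(\{j\})\ge\sigma$ for $j\in Q\setminus i$. Condition on the points of $Q$ and the labels $U_{i,Q\setminus i}$. By Lemma~\ref{lem:poisson} and inclusion--exclusion, $Q$ is favored by some member with probability $1-\prod_i(1-\pi_i)+o(1)$. The error arises only when some $\pi_i>0$, an event of probability $O(n^{-t})$. By the AM--GM inequality,
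\[
t\Big(1-\prod_{i\in Q}(1-\pi_i)\Big)\ge\frac t{t+1}\sum_{i\in Q}\big(1-(1-\pi_i)^{t+1}\big)\ge\frac23\sum_{i\in Q}\big(1-(1-\pi_i)^3\big).
\]
A candidate of size one costs at most $d\lambda$, so each head has at most $np_1(\sqrt{d\lambda})=o(1)$ of them in expectation. By (\ref{eq:score}) and Lemma~\ref{lem:peel}(b), the expected total weight of favored blocks is at least
\begin{equation}\label{eq:weight}
n\Big(\frac23\int_0^M\big(1-(1-e^{-w})^3\big)\,dw-CM\sigma-o(1)\Big).
\end{equation}

Suppose that $i$ favors $Q$ but $A_i\ne Q\setminus i$. Then $(i,A_i)$ is a candidate whose block shares at least two vertices with $Q$. If that block does not contain $Q$, Lemma~\ref{lem:peel}(d) bounds the expected number of such occurrences by $O(\Lambda^2)$. If it does, then $t<d$ and $r_i(Q\setminus i)=o(1)$, so $(i,A_i)$ is unstable. Each unstable pair accounts for at most $2^d$ blocks $Q$, hence for expected total weight at most $CM\sigma n$.

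Thus (\ref{eq:weight}), with a larger $C$, also bounds from below the expected weight of the blocks of chosen stable candidates of size at least two. The integral tends to $11/6$ as $M\to\infty$, and $\frac23\cdot\frac{11}6>1.22$. Fix $M$ and then $\sigma$ so that this expected weight is at least $1.21n$.

\emph{Step 2: trimming.} Consider all blocks of stable candidates. By Lemma~\ref{lem:peel}(d), the expected number of them that share two vertices with another is $O(\Lambda^2)$. The number through a given vertex has second moment $O(\Lambda^2)$. Deleting those through vertices that lie in more than $\Delta$ of them therefore costs expected weight $O(\Lambda^2n/\Delta)$.

Let $Z$ be the largest weight of a subfamily of the chosen blocks from Step 1 in which any two blocks share at most one vertex and each vertex lies in at most $\Delta$ blocks. For a large constant $\Delta$ we have $\E Z\ge1.2n$, and Lemma~\ref{lem:conc} applies to $Z$. Discard the $o(n)$ blocks affected by the reduction to one subspace. W.h.p.\ there remains such a family of weight at least $1.18n$, each of whose blocks is connected in $G$.

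Call a connected component of this family \emph{dense} if it has $k$ vertices and weight at least $1.1k$. Dense components carry weight at least $0.08n$, so together they have at least $0.08n/\Delta$ vertices.

\emph{Step 3: a dense component contains a heavy peelable list.} Start with any of its blocks. Repeatedly add a block that meets the current union and is not contained in it, preferring one with at least two old vertices. Suppose that a preferred block is added $g$ times, and that the final list has weight $W$. The list is peelable and covers all $k$ vertices, so $k\le1+W-g$.

A block that is never added can become covered only at one of these $g$ steps. At any other step it would have had at most one old vertex, and so would share two vertices with the block being added. Each of the $g$ steps covers at most $d\Delta$ blocks, so $W\ge1.1k-d^2\Delta g$. With $\gamma=0.1/(1+d^2\Delta)$,
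\[
W-k\ge\max\{g-1,\ 0.1k-d^2\Delta g\}\ge\max\{0,\ \gamma k-1\}.
\]

\emph{Step 4: small dense components are rare.} A fixed $k$-set contains at most $k^{t+1}$ pairs of size $t$. Summing over all sets $\mathcal F$ of these pairs,
\[
\sum_{\mathcal F}\prod_{(i,A)\in\mathcal F}\Lambda k^{-|A|}=\prod_{(i,A)}\big(1+\Lambda k^{-|A|}\big)\le e^{d\Lambda k}.
\]
By Lemma~\ref{lem:peel}(d) and Step 3, the expected number of dense components with $k\le\delta n$ vertices is at most
\[
\binom nk\Big(\frac kn\Big)^{k+\max\{0,\gamma k-1\}}e^{d\Lambda k}\le\delta^{-1}\big(e^{1+d\Lambda}\delta^\gamma\big)^k.
\]
Choose $\delta$ with $e^{1+d\Lambda}\delta^\gamma\le1/2$. These components then have $O(1)$ vertices in total in expectation. By Step 2, w.h.p.\ some dense component has more than $\delta n$ vertices. \qed

\subsection{Part (b)}
This is the descending chain argument for nearest neighbor graphs \cite{HM96}. Let $G_1$ be the graph formed by those single-subspace supports $A_i$ that are singletons. By (\ref{eq:level}) and the reduction, w.h.p.\ $G$ has $o(n)$ edges outside $G_1$.

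A singleton support is a nearest neighbor for the angle between lines. Follow these supports from $i$ until the walk stops or repeats a vertex. Distances decrease along the way. Along a fixed sequence of distinct indices, the values of $p_1$ at the successive distances are independent and uniform. Also $(n-1)p_1(r_i(A_i))\le w_i(A_i)$ when $|A_i|=1$. So the walk visits more than $k$ vertices with probability at most $e^{-M}+M^k/k!+o(1)$, for any constants $M$ and $k$. This is arbitrarily small for suitable $M$ and $k$.

A point $\bx_v$ is the nearest neighbor of at most $C$ others. Indeed, after choosing signs so that they lie in the hemisphere centered at $\bx_v$, any two of them subtend an angle of at least $\pi/3$ at $\bx_v$. The walks in a component of $G_1$ all end at the same vertex or the same mutual pair. Hence each component has at most $C^k$ vertices whose walk visits at most $k$ vertices.

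A component of $G$ meets $o(n)$ components of $G_1$. Its size is therefore at most $C^k\cdot o(n)$ plus the number of vertices with longer walks. Markov's inequality completes the proof. \qed

\end{document}
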